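\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Approximate controllability of a viscoelastic string under rough
external traction: the sharp regularity threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The traction which a machine exerts on a string need be neither constant nor
smooth. We determine how irregular a bounded, uniformly positive traction $P(t)$
can be before a viscoelastic string may lose approximate boundary
controllability of the pair (deformation, velocity). If
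$\int|P(t+h)-P(t)|^2\dd t=o(h\log(1/h))$, the pair is approximately controllable
for every memory kernel of class $W^{2,1}$, at every time longer than a round
trip of the waves. The symbol $o$ cannot be replaced by $O$. For a standard
linear solid and any prescribed final time we construct a nearly constant
traction which satisfies the $O$ condition, and for which the closure of the
reachable set has infinite codimension. In the H\"older scale, the exponent
$1/2$ is sufficient and no smaller exponent is. The threshold is due to the
memory: for elastic and Maxwell strings every positive exponent is sufficient.
\end{abstract}

\noindent{\bf Keywords:} approximate controllability, unique continuation,
viscoelasticity, time dependent traction, parametric resonance

\section{Introduction}

A string mounted in a mechanism is pulled by the parts to which it is attached,
so that the principal coefficient of its equation depends on time. For a
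viscoelastic string controlled at one end, Pandolfi~\cite{P} studied the model
\begin{equation}\label{eq:string}
\begin{gathered}
w_{tt}=P(t)(c(\xi)w_\xi)_\xi+\int_0^tM(t-s)P(s)(c(\xi)w_\xi)_\xi(s)\dd s,
\qquad 0<\xi<\pi,\\
w(\xi,0)=w_t(\xi,0)=0,\qquad w(0,t)=\frac{f(t)}{c(0)P(t)},\qquad w(\pi,t)=0 .
\end{gathered}
\end{equation}
Here $P$ is the traction, $M$ is the memory kernel and $f\in L^2(0,T)$ is the
control. The paper~\cite{P} proves controllability of the deformation
$w(\cdot,T)$, and remarks that its method applies to the pair
$(w(\cdot,T),w_t(\cdot,T))$ as well. Its list of assumptions asks only that $P$
be continuous and positive, but the proofs differentiate $P$ several times.

We show how far the extension to the pair can go. We consider {\em approximate}
controllability, so that a negative result also excludes exact controllability,
with any loss of derivatives. The answer depends on the quantity
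\[
\omega(h)=\sup_{0<s\le h}\int_0^{T-s}|P(t+s)-P(t)|^2\dd t .
\]
Let $c\in C^1$ and $P$ be bounded and uniformly positive, and let
$\ell=\int_0^\pi c^{-1/2}\dd\xi$.
\begin{itemize}
\item If $\omega(h)=o(h\log(1/h))$ and $\int_0^T\sqrt P\dd t>2\ell$, the pair is
approximately controllable at time $T$, for every $M\in W^{2,1}(0,T)$
(Theorem~\ref{teo:pos}). This covers tractions of class $C^{1/2}$, $H^{1/2}$ or
$BV$.
\item Let $M(t)=-\beta e^{-\nu t}$ with $\beta\ne0$ and $\beta\ne\nu$; the
standard linear solid corresponds to $0<\beta<\nu$. For every $T$ there is a
traction with $\omega(h)=O(h\log(1/h))$, of class $C^\alpha$ for all
$\alpha<1/2$, for which the pair is not approximately controllable at time $T$
(Theorem~\ref{teo:neg}). In fact, the adjoint equation has nonzero solutions
which stay in a prescribed small interval for $0\le t\le T$.
\end{itemize}
The two excluded values of $\beta$ give the elastic and the Maxwell string. For
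them Theorem~\ref{teo:pos} holds for every H\"older continuous traction. So the
obstruction needs both the memory and the rough traction.

The threshold has the following explanation. At frequency $\lambda$ the memory
is, apart from a damping, a perturbation of relative size $1/\lambda$. It can
stop propagation only if the traction changes the amplitude of the waves by a
power of $\lambda$, for a positive proportion of the frequencies. But the mean
of the logarithm of this amplification is $O(1+\lambda\omega(1/\lambda))$.

Section~\ref{sec:prel} contains the assumptions and the definition of the
reachable set. Controllability is proved in Section~\ref{sec:pos}, and the
example is constructed in Section~\ref{sec:neg}. Four technical lemmas are
proved in the Appendix.

\subsection{Further references}

For constant traction, exact controllability of the pair was proved
in~\cite{LPS,AB}, and~\cite{Psharp} shows that a viscoelastic body inherits the
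control time of the corresponding telegraph equation. Elastic strings under a
regular time dependent traction are treated in~\cite{ABP}. These papers,
like~\cite{P}, rest on perturbations of Riesz sequences. Our example shows that
inheritance from the memoryless system can fail when the traction is rough. We
know of no earlier result on approximate controllability of the pair
for~\eqref{eq:string} with a merely H\"older continuous traction.

Without memory, and for rough coefficients depending on the {\em space}
variable, Castro and Zuazua~\cite{CZ} disproved observability inequalities in
H\"older classes, and Fanelli and Zuazua~\cite{FZ} showed that a finite loss of
derivatives ends at the log-Lipschitz modulus. Those examples violate
inequalities and leave unique continuation intact, and their threshold is
different from ours. For counterexamples with potentials which depend on both
space and time, see~\cite{LLZ} and its references.

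We borrow several ideas. The regularized energy of Lemma~\ref{lem:growth} is due
to Colombini, De Giorgi and Spagnolo~\cite{CDS}. Resonance produced by faster and
faster oscillations is the mechanism of~\cite{CDS,CZ}. A speed with exponential
amplitude and phase, H\"older continuous of every order below $1/2$, is used for
a different purpose by Ghisi and Gobbino~\cite[Section~7.4]{GG}.
Lemma~\ref{lem:agmon} is a weighted estimate of Agmon type.
Lemma~\ref{lem:szego} is a version, localized in frequency, of the Szeg\H o type
sum rules of spectral theory; see Deift and Killip~\cite{DK} and, for strings,
Bessonov and Denisov~\cite{BD}. We prove the versions that we need.

\section{Assumptions and preliminaries}\label{sec:prel}

The time $T>0$ is fixed, and we assume:
\begin{enumerate}
\item $c\in C^1[0,\pi]$ is strictly positive, and $M\in W^{2,1}(0,T)$ is real.
\item $P$ is measurable and lies between two positive constants. Furthermore,
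$\omega(h)=O(h^{2-2\vartheta})$ for some $\vartheta\in(0,1)$.
\end{enumerate}
The last condition holds for every H\"older continuous function. We put
$Q(t)=P(T-t)$ and $(M*u)(t)=\int_0^tM(t-s)u(s)\dd s$. The constants $C$ may
change from line to line.

Let $A\phi=(c\phi_\xi)_\xi$, with $\dom A=H^2\cap H^1_0(0,\pi)$. Its eigenvalues
are $-\lambda_n^2$, where $\lambda_n\sim n\pi/\ell$, and $\phi_n$ are
corresponding real orthonormal eigenfunctions.

\subsection{Entire and subharmonic functions}

The following facts are classical, see~\cite{Levin,Ransford}. We use the
Phragm\'en--Lindel\"of principle in two forms. A holomorphic function,
continuous up to the boundary, is bounded by its supremum on the boundary if it
has exponential type in a quadrant, or polynomial growth in a region contained
in a half plane.

\begin{Lemma}\label{lem:PL}
Let $F$ be even, entire and of exponential type. Assume that
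$|F(i\lambda)|\le C_1\exp(C_1|\lambda|^\vartheta)$ for real $\lambda$, and that
$\limsup_{p\to+\infty}p^{-1}\log|F(p)|\le d$. Then
\[
|F(p)|\le C_1\exp(d|\Re p|+C_2|p|^\vartheta),\qquad
C_2=C_1/\cos(\vartheta\pi/2).
\]
\end{Lemma}
\begin{proof}
For $d'>d$ the function $F(p)\exp(-d'p-C_2p^\vartheta)$ is bounded in both
quadrants of the right half plane. Hence it is bounded there by $C_1$. Let
$d'\to d$.
\end{proof}

If $F\not\equiv0$ is an entire function with values in a Hilbert space, then
$G=\log\|F\|$ is subharmonic, and finite outside a discrete set. Let
$\mathfrak m$ be its Riesz measure, which counts the zeros when $F$ is scalar.
Let $\mathfrak m(r)$ be the mass of the disc $|p|\le r$. When $G(p_0)$ is finite,
Jensen's formula gives
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}G(p_0+re^{i\theta})\dd\theta-G(p_0)
=\int\log^+\frac r{|\zeta-p_0|}\dd\mathfrak m(\zeta).
\end{equation}
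Letting $r\to\infty$ we see that
\begin{equation}\label{eq:density}
G(p)\le d|\Re p|+o(|p|)\quad\Longrightarrow\quad
0\le\liminf_{r\to\infty}\frac{\mathfrak m(r)}r\le\frac{2d}\pi .
\end{equation}

\subsection{Representation of the solution}

As in~\cite{P}, the solution is defined by its Fourier coefficients, which solve
\[
w_n''=g_n+M*g_n,\qquad g_n=-\lambda_n^2Pw_n+\phi_n'(0)f,\qquad
w_n(0)=w_n'(0)=0 .
\]
Let $X=L^2(0,\pi)\times H^{-1}(0,\pi)$. The {\em reachable set} $\mathcal R_T$
consists of the pairs $(W,V)\in X$ for which some $f\in L^2(0,T)$ gives
$w_n(T)=\langle W,\phi_n\rangle$ and $w_n'(T)=\langle V,\phi_n\rangle$ for every
$n$. {\em Approximate controllability} means that $\mathcal R_T$ is dense in $X$.

\begin{Remark}
When $P$ is rough, a control may produce a state which is not in $X$.
Theorem~\ref{teo:pos} makes no use of such controls, while the obstruction in
Theorem~\ref{teo:neg} applies to them too.
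\end{Remark}

The adjoint equation is
\begin{equation}\label{eq:adjPDE}
u_{tt}=Q(t)A(u+M*u).
\end{equation}
We replace $A$ by $p^2$, with $p\in\mathbb C$, and get
\begin{equation}\label{eq:adj}
u''=p^2Qk,\qquad k=u+M*u .
\end{equation}
Let $u$ solve~\eqref{eq:adj} with $p=i\lambda_n$. We multiply the equation of
$w_n$ by $u(T-t)$ and integrate by parts. This gives
\begin{equation}\label{eq:duality}
u'(0)w_n(T)+u(0)w_n'(T)=\phi_n'(0)\int_0^Tk(t)f(T-t)\dd t .
\end{equation}
Let $R\in W^{2,1}(0,T)$ solve $R+M+M*R=0$. Then $u=k+R*k$, and so (MacCamy's
transformation)
\begin{equation}\label{eq:maccamy}
u''=k''+R(0)k'+R'(0)k+R''*k .
\end{equation}

\begin{Lemma}\label{lem:growth}
{\rm(i)} For $0<h<T/2$ there is a Lipschitz function $Q_h$, with the same upper
and lower bounds as $Q$, such that
$\|Q-Q_h\|_{L^2}^2+h^2\|Q_h'\|_{L^2}^2\le3\omega(h)$.

{\rm(ii)} Let $u''=p^2Qk+g$ with $k=u+M*u$, and put $E=(1+|p|)|k|+|k'|$. Then
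\[
E(t)\le C\exp\left(t\|Q\|_\infty^{1/2}|\Re p|+C|p|^\vartheta\right)
\left(E(0)+\int_0^t|g|\dd s\right).
\]
If $Q\in C^1$ the term $C|p|^\vartheta$ can be omitted, and $C$ depends only on
$T$, $M$ and upper bounds for $1/Q$ and $\|Q\|_{C^1}$.
\end{Lemma}
This lemma is proved in the Appendix.

Finally, to a solution of $z''=p^2Qz+g$ we associate the flux
$J=\Re(\overline{pz}\,z')$ and the energy density
$\mathcal E=|z'|^2+|p|^2Q|z|^2$. They satisfy
\begin{equation}\label{eq:flux}
J'=(\Re p)\,\mathcal E+\Re(\overline{pz}\,g),\qquad 2\sqrt Q\,|J|\le\mathcal E .
\end{equation}

\section{The control problem}\label{sec:pos}

\begin{Theorem}\label{teo:pos}
Let Assumptions 1 and 2 hold, and let $\int_0^T\sqrt{P}\dd t>2\ell$. Then
$\mathcal R_T$ is dense in $X$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] $\omega(h)=o(h\log(1/h))$ as $h\to0$;
\item[\rm(b)] $M(t)=-\nu e^{-\nu t}$ with $\nu\in\mathbb R$.
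\end{itemize}
\end{Theorem}

The number $2\ell$ cannot be lowered, already for $M=0$ and $P=c=1$. We do not
treat the case $\int_0^T\sqrt P\dd t=2\ell$.

We first reduce the theorem to a uniqueness property of entire functions. Then
we estimate these functions from above and from below, and we compare the two
estimates by Jensen's formula.

\subsection{Reduction to a problem on entire functions}

Let $(u_1,u_0)\in L^2\times H_0^1$ annihilate $\mathcal R_T$. We must prove that
it is zero.

Consider the solutions $u$ of~\eqref{eq:adjPDE} which involve finitely many
eigenfunctions, and put $k=u+M*u$. The triples
$(-k_\xi(0,T-\cdot),u_t(\cdot,0),u(\cdot,0))$ form a subspace of the dual of
$L^2(0,T)\times X$. By~\eqref{eq:duality}, its annihilator is the set of the
triples $(f,W,V)$ such that $f$ steers the string to $(W,V)$. Hence
$(0,u_1,u_0)$ lies in the closure of this subspace. So there are solutions $u^j$
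of this kind such that
\[
u^j(\cdot,0)\to u_0\ \text{ in }H^1_0,\qquad
u^j_t(\cdot,0)\to u_1\ \text{ in }L^2,\qquad
k^j_\xi(0,\cdot)\to0\ \text{ in }L^2(0,T).
\]

Let $\Phi(\xi,p)$ solve $(c\Phi_\xi)_\xi=p^2\Phi$, with $\Phi(\pi,p)=0$ and
$\Phi_\xi(\pi,p)=1$. It is even and entire in $p$. Gronwall's inequality for
$|c\Phi_\xi|^2+c|p\Phi|^2$ gives $|\Phi|\le Ce^{\ell|\Re p|}$. We put
$\hat u^j(t,p)=\int_0^\pi u^j\Phi\dd\xi$, and similarly for $k^j$. Then
\[
(\hat u^j)''=p^2Q\hat k^j-c(0)\Phi(0,p)\,Q(t)\,k^j_\xi(0,t).
\]
By Lemma~\ref{lem:growth}, $\hat k^j(t,p)\to k(t,p)$ for every $t$ and $p$, where
$k(t,p)$ is given by~\eqref{eq:adj} with
\[
u(0,p)=\int_0^\pi u_0\Phi\dd\xi,\qquad u'(0,p)=\int_0^\pi u_1\Phi\dd\xi .
\]
The same lemma gives $|\hat k^j(t,i\lambda)|\le C\exp(C|\lambda|^\vartheta)$,
uniformly in $j$ and $t$. Also, $\hat k^j(t,p)=O(e^{\ell|\Re p|})$ for each $j$.
We apply Lemma~\ref{lem:PL} and pass to the limit, to get
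\begin{equation}\label{eq:type}
|k(t,p)|\le C\exp(\ell|\Re p|+C|p|^\vartheta),\qquad 0\le t\le T .
\end{equation}
It is enough to prove that $k\equiv0$, because $\Phi(\cdot,i\lambda_n)$ is a
nonzero multiple of $\phi_n$.

We replace $k$ by $e^{R(0)t/2}k$, which preserves~\eqref{eq:type}.
By~\eqref{eq:maccamy} the equation becomes
\begin{equation}\label{eq:k}
k''=p^2Qk+\mathcal Kk,\qquad \mathcal Kk=b_0k+K*k,\qquad K=-e^{R(0)t/2}R'',
\end{equation}
where $b_0$ is a constant. The operator $\mathcal K$ is bounded on $L^2(0,T)$. In
case (b) we have $R\equiv\nu$, and so $K=0$.

\subsection{Some estimates}

Let $\Delta(t)=\min\{\int_0^t\sqrt Q,\int_t^T\sqrt Q\}$. Its maximum $\Delta_0$
is larger than $\ell$. So we can fix $\theta\in(0,1)$, $d>\ell$ and an interval
$I$ on which $\theta\Delta\ge d$. We write $\|\cdot\|$ and $\|\cdot\|_I$ for the
norms of $L^2(0,T)$ and $L^2(I)$.

\begin{Lemma}\label{lem:agmon}
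If $e^{\Delta_0|\Re p|}\le|p|$, every solution of~\eqref{eq:k} satisfies
$\|k\|_I\le Ce^{-d|\Re p|}\|k\|$. If $K=0$, this inequality holds for every $p$
of large modulus.
\end{Lemma}
\begin{proof}
We may assume that $\sigma=\Re p\ge1$. The weight $\eta=e^{\theta\sigma\Delta}-1$
vanishes at $0$ and $T$, and $|\eta'|\le\theta\sigma\sqrt Q(\eta+1)$. Let $J$ and
$\mathcal E$ correspond to $k$, and let $Y^2=\int_0^T\eta^2\mathcal E\dd t$. From
$\int_0^T(\eta^2J)'\dd t=0$ and~\eqref{eq:flux} we get
\[
\sigma Y^2\le\theta\sigma Y^2+C\sigma|p|\,\|k\|\,Y+C\|\eta\mathcal Kk\|\,Y .
\]
Hence
\[
\|\eta k\|\le CY/|p|\le C\|k\|+C|p|^{-1}\|\eta\mathcal Kk\| .
\]
If $\eta\le|p|$, the last term is at most $C\|k\|$. If $K=0$ and $|p|$ is large,
it is absorbed by the left side. Finally, $e^{d\sigma}\le C\eta$ on $I$.
\end{proof}

For the lower estimate we first remove the memory. Let $z''=p^2Qz$, and put
$Z=(z_+,z_-)$ with $z_\pm=(pz\pm z')/2$. Let $U(t,s;p)$ be the matrix which sends
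$Z(s)$ to $Z(t)$. It is holomorphic in $p$ and has determinant $1$, so that
$\|U^{-1}\|=\|U\|\ge1$.

\begin{Lemma}\label{lem:szego}
For $0\le s\le t\le T$ and large $\Lambda$,
\[
\frac1\Lambda\int_{-\Lambda}^\Lambda\log\|U(t,s;1+i\lambda)\|\dd\lambda
\le C\bigl(1+\Lambda\omega(1/\Lambda)\bigr).
\]
\end{Lemma}
\begin{proof}
Let $\Re p>0$. We have $J=|z_+|^2-|z_-|^2$ and $J'\ge2(\Re p)\sqrt Q\,|J|$. The
choice $Z(s)=(1,0)$ gives
\[
|U_{11}|^2-|U_{21}|^2\ge\exp\Bigl(2\Re p\int_s^t\sqrt Q\Bigr).
\]
The choice $Z(s)=(1,\zeta)$ gives $U_{11}+U_{12}\zeta\ne0$ for $|\zeta|<1$, and
so $|U_{12}|\le|U_{11}|$. Since $\det U=1$, it follows that
$\|U\|\le C|U_{11}|$. Furthermore,
\[
H(p)=\log|U_{11}|-\Re p\int_s^t\sqrt Q
\]
is harmonic and nonnegative. So it dominates the Poisson integral of its values
on the line $\Re p=1$, whence
\[
\frac1{2\pi\Lambda}\int_{-\Lambda}^\Lambda H(1+i\lambda)\dd\lambda
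\le H(1+\Lambda).
\]
It remains to prove that $H(p)\le C(1+p\,\omega(1/p))$ for large real $p$.

Let $Z(s)=(1,0)$ and $y=z'/(pz)$. Then $y'=p(Q-y^2)$ and $y(s)=1$, so that $y$
stays between two positive constants independent of $p$. Therefore
$\log U_{11}=p\int_s^ty+O(1)$, and $p\int_s^t(Q/y-y)=\log y(t)=O(1)$. These two
relations give
\[
H(p)=\frac p2\int_s^t\frac{(y-\sqrt Q)^2}{y}+O(1).
\]
Let $h=1/p$. The function $x=y-\sqrt{Q_h}$ solves
\[
x'=-p\bigl(y+\sqrt{Q_h}\bigr)x+p(Q-Q_h)-\bigl(\sqrt{Q_h}\bigr)' .
\]
We multiply by $x$ and integrate, to get
\[
p\int_s^tx^2\le C\left(1+p\|Q-Q_h\|^2+p^{-1}\|Q_h'\|^2\right)
\le C\bigl(1+p\,\omega(1/p)\bigr).
\]
Since $|y-\sqrt Q|\le|x|+C|Q-Q_h|$, the proof is complete.
\end{proof}

\begin{Lemma}\label{lem:lower}
Assume {\rm(a)}, and let $0<\eps<1$. For every $\lambda\in[-\Lambda,\Lambda]$
outside a set of measure $o(\Lambda)$, all solutions of~\eqref{eq:k} with
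$p=1+i\lambda$ satisfy $\|k\|\le\Lambda^\eps\|k\|_I$.
\end{Lemma}
\begin{proof}
Let $\mathcal U(t)=\|U(t,0;p)\|\,\|U(T,t;p)\|$, and let $L(\lambda)\ge0$ be the
mean of $\log\mathcal U$ over $I$. By Lemma~\ref{lem:szego} and (a),
$\int_{-\Lambda}^\Lambda L\dd\lambda=o(\Lambda\log\Lambda)$. So, outside a set of
measure $o(\Lambda)$, we have $L(\lambda)\le\frac\eps2\log\Lambda$ and
$|\lambda|\ge\sqrt\Lambda$. We fix such a $\lambda$.

If $z''=p^2Qz$, then~\eqref{eq:flux} gives, for every $t$,
\[
|p|^2\|z\|^2\le C\bigl(J(T)-J(0)\bigr)\le C\,\mathcal U(t)^2|Z(t)|^2 .
\]
We take logarithms, average over $I$ and use concavity. This gives
$|p|\,\|z\|\le Ce^{L(\lambda)}\|Z\|_I$. The interpolation inequality
$\|z'\|_I^2\le C\|z\|_I(\|z\|_I+\|z''\|_I)$ gives $\|Z\|_I\le C|p|\,\|z\|_I$.
Hence $\|z\|\le C\Lambda^{\eps/2}\|z\|_I$.

Now we write $k=z+k_1$, where $k_1''=p^2Qk_1+\mathcal Kk$ and $k_1(0)=k_1(T)=0$.
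By~\eqref{eq:flux} this boundary problem is uniquely solvable, and
$\|k_1\|\le C\|k\|/|p|$. Then $z''=p^2Qz$, and so
\[
\|k\|\le C\Lambda^{\eps/2}\bigl(\|k\|_I+\|k_1\|\bigr)
\le C\Lambda^{\eps/2}\|k\|_I+C\Lambda^{(\eps-1)/2}\|k\| .
\]
The result follows for large $\Lambda$.
\end{proof}

\subsection{The proof of Theorem~\ref{teo:pos}}

Let $G(p)=\log\|k(\cdot,p)\|$ and $G_I(p)=\log\|k(\cdot,p)\|_I$.

In case (b), Lemma~\ref{lem:agmon} and~\eqref{eq:type} give
$G_I\le(\ell-d)|\Re p|+o(|p|)$. Since $\ell-d<0$, this
contradicts~\eqref{eq:density} unless $k=0$ on $I$ for every $p$. In this
case~\eqref{eq:k} is an ordinary differential equation, and so $k\equiv0$.

In case (a), assume that $k\not\equiv0$, and let $\mathfrak m$ be the Riesz
measure of $G$. Put $\varrho=(\log\Lambda)/(4\Delta_0)$. Consider the numbers
$\lambda$ such that $\sqrt\Lambda\le|\lambda|\le\Lambda-\varrho-1$, the
conclusion of Lemma~\ref{lem:lower} holds, and $G(1+i\lambda)$ is finite. They
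form a set of measure $2\Lambda-o(\Lambda)$.

For large $\Lambda$, Lemma~\ref{lem:agmon} applies on the circle of radius
$\varrho$ about $p_0=1+i\lambda$. The mean of $|\Re p|$ on this circle is at
least $2\varrho/\pi-1$. Taking means on the circle, we obtain
\[
G(p_0)-\eps\log\Lambda\le G_I(p_0)\le\operatorname{mean}G_I
\le\operatorname{mean}G-\frac{2d}\pi\varrho+C .
\]
By~\eqref{eq:jensen}, this implies
\[
\Bigl(\frac{2d}\pi-4\Delta_0\eps\Bigr)\varrho-C\le
\int_{|\zeta|\le\Lambda}\log^+\frac\varrho{|\Im\zeta-\lambda|}
\dd\mathfrak m(\zeta).
\]
We integrate over our set of numbers $\lambda$, using
$\int_{\mathbb R}\log^+(\varrho/|x|)\dd x=2\varrho$. As $\eps$ is arbitrary, we
get
\[
\liminf_{\Lambda\to\infty}\frac{\mathfrak m(\Lambda)}\Lambda
\ge\frac{2d}\pi>\frac{2\ell}\pi .
\]
This contradicts~\eqref{eq:type} and~\eqref{eq:density}. \qed

\section{Lack of controllability}\label{sec:neg}

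\begin{Theorem}\label{teo:neg}
Let $c\in C^1[0,\pi]$ be strictly positive, and let $M(t)=-\beta e^{-\nu t}$ with
$\beta,\nu$ real, $\beta\ne0$ and $\beta\ne\nu$. Let $T>0$, $\eps\in(0,1/2)$ and a
nonempty open interval $\mathcal O\subset(0,\pi)$ be given. Then there is a
traction $P$ on $[0,T]$ with the following properties.
\begin{enumerate}
\item $|P-1|\le\eps$, and $P$ is of class $C^1$ except at one instant, which lies
in $(T-\eps,T)$.
\item For small $h>0$ we have $\omega(h)\le Ch\log(1/h)$ and
$|P(t+h)-P(t)|\le Ch^{1/2}\log^{3/2}(1/h)$.
\item Equation~\eqref{eq:adjPDE} has an infinite dimensional space of solutions
$u\in C^2([0,T];\dom A)$ supported in $\mathcal O\times[0,T]$. For each of them,
and for every $f\in L^2(0,T)$,
\begin{equation}\label{eq:obstruction}
\sum_{n\ge1}\Bigl(\langle u_t(\cdot,0),\phi_n\rangle\,w_n(T)
+\langle u(\cdot,0),\phi_n\rangle\,w_n'(T)\Bigr)=0 .
\end{equation}
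\end{enumerate}
In particular, the closure of $\mathcal R_T$ has infinite codimension in $X$.
\end{Theorem}

We look for a solution of~\eqref{eq:adj} which is even and entire in $p$, and
whose exponential type stays small on $[0,T]$. The function $Q$ is built in two
parts. A short oscillating part makes the waves negligible in comparison with
the non-propagating mode due to the memory. After that, $Q$ is determined by a
fixed point equation, which makes this mode cancel the remaining outgoing waves.

\subsection{Transformations}

Let $\mu=\nu-\beta$ and $D=\mathrm d/\mathrm dt$, and put
\[
\mathcal L=(D-\mu)^2(D+\beta)=D^3+b_2D^2+b_1D+\kappa,\qquad\kappa=\mu^2\beta\ne0 .
\]
Let $v=e^{\mu t}(e^{-\nu t}*u)$. Then $u=e^{-\mu t}(v'+\beta v)$ and
$k=e^{-\mu t}v'$, so that~\eqref{eq:adj} is equivalent to
\begin{equation}\label{eq:v}
\mathcal Lv=p^2Qv',\qquad v(0)=0 .
\end{equation}
In particular, Lemma~\ref{lem:growth} gives estimates for $v$, $v'$ and $v''$.

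There is $\varrho_0$ such that, for $|p|\ge\varrho_0$, the equation
$s^3+b_2s^2+b_1s+\kappa=p^2s$ has three simple roots, holomorphic in $p$:
\begin{equation}\label{eq:roots}
s_0=\kappa p^{-2}+O(|p|^{-4}),\qquad s_\pm=\pm p-b_2/2+O(|p|^{-1}).
\end{equation}
The root $s_0$ is an even function of $p$.

We fix a nonempty open interval $\mathcal O'$ with closure in $\mathcal O$. Then
we fix $\delta>0$ such that $3\delta<\min\{T,\eps\}$, and such that the distance
from $\mathcal O'$ to the ends of $\mathcal O$, in the metric
$c^{-1/2}\mathrm d\xi$, exceeds $11\delta$. In particular $11\delta<\ell$. We fix
an integer $N$ and a number $B>0$ with
\[
N\ge28\,T/\delta+8,\qquad B^2=600(N+2).
\]
Let $t_1=2\delta$. For $t<t_1$ we put $\tau=t_1-t$ and
\[
a=B\tau^{-1/2}e^{-1/(2\tau)},\qquad\varphi=e^{1/\tau},\qquad
q=\chi(\tau/\tau_0)\,a\cos\varphi,
\]
while $q=0$ for $t\ge t_1$. Here $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on
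$(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. We choose $\tau_0\le\delta/2$ so small
that $|q|\le\eps$. Primes denote derivatives in $t$, so that
$\varphi'=\tau^{-2}e^{1/\tau}$. We put
\[
Q_0=1+q .
\]
Note that $Q_0=1$ on $[0,\delta]$ and on $[t_1,\infty)$.

We shall work in the region
\[
\Omega=\bigl\{p:\ \Re p\ge(7/\delta)\log(\varrho_1+|\Im p|)\bigr\},\qquad
\Gamma=\partial\Omega,
\]
where $\varrho_1$ is sufficiently large. On $\Omega$, $\Re p$ is then as large as
we need, and $e^{\delta\Re p}\ge|p|^6$.

\subsection{Some estimates}

Let $v$ solve~\eqref{eq:v} with $Q=Q_0$. For any smooth function $r(t)$, the
function $z=v'-rv$ solves
\begin{equation}\label{eq:z}
z''=p^2Q_0z-(b_2+r)z'-(b_1+b_2r+r^2+2r')z-\rho[r]\,v,
\end{equation}
where
\[
\rho[r]=r''+3rr'+r^3+b_2(r'+r^2)+(b_1-p^2Q_0)r+\kappa .
\]
For large $\lambda>0$ let $I_\lambda=\{t<t_1:\varphi'(t)\ge3\lambda/2\}$, and let
$t_*\in I_\lambda$ be the instant of parametric resonance, defined by
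$\varphi'(t_*)=2\lambda$. The next three lemmas are proved in the Appendix.

\begin{Lemma}\label{lem:modulus}
For small $h>0$ we have $|q(t+h)-q(t)|\le Ch^{1/2}\log^{3/2}(1/h)$ and
$\int|q(t+h)-q(t)|^2\dd t\le Ch\log(1/h)$.
\end{Lemma}

\begin{Lemma}\label{lem:slow}
Let $p\in\Gamma$, with $\lambda=\Im p>0$ large. There is a smooth function $r$ on
$I_\lambda$, equal to $s_0$ near $t_1$, such that $|r|+|r'|\le1$ and
$|\rho[r]|\le C\lambda^{-N-1}$.
\end{Lemma}

\begin{Lemma}\label{lem:bragg}
Let $\lambda$ be large, and assume that on $I_\lambda$
\[
|z|+\frac{|z'|}\lambda\le C\lambda^2,\qquad
|z''+\lambda^2Q_0z|\le C(\lambda|z|+|z'|)\log\lambda+C\lambda^{-N}.
\]
Then $|z(t_*)|+|z'(t_*)|/\lambda\le C'\lambda^{-N}$, with $C'$ independent of $z$
and $\lambda$.
\end{Lemma}

For $p\in\Omega$ and $t\ge t_1$ we have
\[
v=c_0e^{s_0(t-t_1)}+c_+e^{s_+(t-t_1)}+c_-e^{s_-(t-t_1)} .
\]
The key estimate says that the two wave terms are very small as soon as the
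growing one does not dominate.

\begin{Lemma}\label{lem:key}
Let $p\in\Omega$, and let $v\not\equiv0$ solve~\eqref{eq:v} with $Q=Q_0$. Assume
that
\begin{equation}\label{eq:diss}
|c_+|\le\tfrac12|c_-|+|p|^{-N}|c_0| .
\end{equation}
Then $v(t_1)\ne0$ and $|c_\pm|\le C|v(t_1)|$. If $p\in\Gamma$, then
$|c_\pm|\le C|p|^{-N}|v(t_1)|$. The constants do not depend on $p$ or $v$.
\end{Lemma}
\begin{proof}
Let $|r|+|r'|\le1$ on an interval $[s,t_1]$, with $r=s_0$ near $t_1$. Let $J$ be
the flux of $z=v'-rv$. By~\eqref{eq:roots} and~\eqref{eq:diss},
\begin{align*}
J(t_1)&=|p|^4\bigl(|c_+|^2-|c_-|^2\bigr)+O(|p|^3)\bigl(|c_+|^2+|c_-|^2\bigr)\\
&\le-\tfrac14|p|^4|c_-|^2+C|p|^{4-2N}|c_0|^2 .
\end{align*}
Since $\Re p$ is large, \eqref{eq:flux} and~\eqref{eq:z} give
$J'\ge|z'|^2+|pz|^2-|\rho[r]v|^2$. Therefore
\begin{equation}\label{eq:E1}
\int_s^{t_1}\bigl(|z'|^2+|pz|^2\bigr)+\tfrac14|p|^4|c_-|^2
\le|J(s)|+\int_s^{t_1}|\rho[r]v|^2+C|p|^{4-2N}|c_0|^2 .
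\end{equation}

\smallskip\noindent{\em Step 1: the estimate in $\Omega$.}
The constants of this step do not depend on $\varrho_1$. We take $r=s_0$, so that
$\rho[r]=-p^2qs_0$ is bounded. From $v'=s_0v+z$ we get
$|v|\le C(|v(s)|+\|z\|_{L^2(s,t_1)})$ on $[s,t_1]$. From~\eqref{eq:diss} we get
$|c_0|\le2|v(t_1)|+3|c_-|$. As $|p|$ is large, \eqref{eq:E1} implies
\begin{equation}\label{eq:E2}
\int_s^{t_1}\bigl(|z'|^2+|pz|^2\bigr)+|p|^4|c_-|^2
\le C\bigl(|J(s)|+|v(s)|^2\bigr).
\end{equation}

On $[0,\delta]$ we have $v=d_0e^{s_0t}+d_+e^{s_+t}+d_-e^{s_-t}$, with
$d_0=-d_+-d_-$. We normalize $v$ by $|d_+|+|d_-|=1$. Then $|J(0)|\le C|p|^4$.
By~\eqref{eq:E2} with $s=0$, and by~\eqref{eq:z}, the norms of $z$, $z'$, $z''$
in $L^2(0,t_1)$ are $O(|p|)$, $O(|p|^2)$, $O(|p|^3)$. Hence
\begin{equation}\label{eq:poly}
|v|\le C|p|,\qquad|z|\le C|p|^2,\qquad|z'|\le C|p|^3\qquad\text{on }[0,t_1].
\end{equation}
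At $t=\delta$ we have $z'-s_-z=d_+(s_+-s_0)(s_+-s_-)e^{s_+\delta}$, and so
$|d_+|e^{\delta\Re p}\le C|p|$. Since $e^{\delta\Re p}\ge|p|^6$, it follows that
\[
|d_0|=1+O(|p|^{-5}),\qquad|d_\pm e^{s_\pm\delta/2}|\le C|p|^{-2}.
\]
Thus $|J(\delta/2)|\le C$ and $|v(\delta/2)|=1+O(|p|^{-2})$.
Now~\eqref{eq:E2} with $s=\delta/2$ gives $|c_-|\le C|p|^{-2}$ and
$\|z\|_{L^2(\delta/2,t_1)}\le C/|p|$. Consequently $|v(t_1)|=1+O(1/|p|)\ge1/2$,
and $c_0$, $c_+$, $c_-$ are bounded.

\smallskip\noindent{\em Step 2: the estimate on $\Gamma$.}
By Step 1 and complex conjugation, we may assume that $\lambda=\Im p$ is large
and positive. We keep the normalization of $v$, and we take $r$ from
Lemma~\ref{lem:slow}. The bounds~\eqref{eq:poly} hold on $I_\lambda$ for the new
function $z$ too. Furthermore, $|\rho[r]v|\le C\lambda^{-N}$ and
$p^2=-\lambda^2+O(\lambda\log\lambda)$. By~\eqref{eq:z}, Lemma~\ref{lem:bragg}
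applies, and it gives $|J(t_*)|\le C\lambda^{2-2N}$. Then~\eqref{eq:E1} with
$s=t_*$ gives $|c_-|\le C\lambda^{-N}$. The bound for $c_+$ follows
from~\eqref{eq:diss}.
\end{proof}

\subsection{The proof of Theorem~\ref{teo:neg}}

By Lemma~\ref{lem:modulus}, we can use Lemma~\ref{lem:growth} for $Q_0$ with
$\vartheta=2/3$.

\paragraph{Step 1: even entire solutions.}
Let $V_1$ and $V_2$ solve~\eqref{eq:v} with $Q=Q_0$, and with $(v',v'')(0)$ equal
to $(1,0)$ and $(0,1)$. For integers $m\ge2N$, and for $m=\infty$, we put
\[
\mathcal B_mv=\bigl((D+1+b_2/2)^mv\bigr)(3\delta),\qquad\mathcal B_\infty v=c_+,
\]
\[
v_m=(\mathcal B_mV_2)V_1-(\mathcal B_mV_1)V_2 .
\]
The function $v_\infty$ is defined for $p\in\Omega$. For finite $m$,
$\mathcal B_mv$ is a combination of $v$, $v'$, $v''$ at $3\delta$, whose
coefficients are real polynomials in $p^2$. So $v_m$ is even and entire in $p$,
and it is real when $p^2$ is real. Two applications of Lemma~\ref{lem:growth},
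with $\|Q_0\|_\infty^{1/2}\le2$, give
\begin{equation}\label{eq:vm}
|v_m|+|v_m'|+|v_m''|\le C_m\exp\bigl(10\delta|\Re p|+C_m|p|^{2/3}\bigr),
\qquad0\le t\le t_1 .
\end{equation}

Let $p\in\Omega$ and $\tilde s_j=s_j+1+b_2/2$. Then
$\mathcal B_mv=\sum_jc_j\tilde s_j^{\,m}e^{s_j\delta}$. By~\eqref{eq:roots},
\[
|\tilde s_+|^2-|\tilde s_-|^2=4\Re p+O(1)>0,\qquad
|\tilde s_0|\le|p|^{-1/2}|\tilde s_+|,
\]
and $|e^{s_j\delta}|\le\frac12|e^{s_+\delta}|$ for $j\in\{0,-\}$. Hence
$\mathcal B_mv=0$ implies~\eqref{eq:diss}. Also,
$\tilde s_+^{\,-m}e^{-s_+\delta}\mathcal B_m\to\mathcal B_\infty$ as
$m\to\infty$, for each $p\in\Omega$.

By Lemma~\ref{lem:key}, no nonzero combination $v$ of $V_1$ and $V_2$ has
$\mathcal B_mv=v(t_1)=0$. The determinant of this linear system is
$\pm v_m(t_1,p)$, which therefore does not vanish on $\Omega$. The quotients
$c_\pm/v_m(t_1)$, where $c_\pm$ are the coefficients of $v_m$, are holomorphic.
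By Lemma~\ref{lem:key} and the Phragm\'en--Lindel\"of principle, they are
$O(|p|^{-N})$ in the whole of $\Omega$, uniformly in $m$. We conclude that
\begin{equation}\label{eq:data}
\frac{(v_m',v_m'')(t_1,p)}{v_m(t_1,p)}=(s_0,s_0^2)+Y_m(p),\qquad
|Y_m(p)|\le C|p|^{2-N}\quad\text{in }\Omega,
\end{equation}
where $C$ does not depend on $m$, and $Y_m\to Y_\infty$ pointwise.

\paragraph{Step 2: an equation for the traction.}
Let $\Sigma$ consist of the circle $|\zeta|=\varrho_0$, oriented
counterclockwise, and of $\Gamma$, oriented upwards. We put
\[
F_m(\zeta)=\frac\zeta{2\pi i}\bigl(s_0(\zeta),s_0(\zeta)^2\bigr)
\ \text{ on the circle},\qquad
F_m(\zeta)=\frac\zeta{\pi i}Y_m(\zeta)\ \text{ on }\Gamma .
\]
We have $2\zeta/(p^2-\zeta^2)=1/(p-\zeta)-1/(p+\zeta)$, and $s_0$ is even and
vanishes at infinity. So, for large real $p$, Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
(s_0,s_0^2)(p)+Y_m(p)=\int_\Sigma\frac{F_m(\zeta)}{p^2-\zeta^2}\dd\zeta .
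\end{equation}

Let $Q\in C^1[t_1,T]$, with $1/2\le Q\le2$ and $|Q'|\le2$. For $\zeta\in\Sigma$,
let $y(t,\zeta)$ solve
\[
\mathcal Ly=\zeta^2Qy',\qquad y(t_1)=0,\qquad(y',y'')(t_1)=F_m(\zeta).
\]
On $\Gamma$ we have $|F_m|\le C|\zeta|^{3-N}$ and, by the choice of $N$,
$e^{2T\Re\zeta}\le C|\zeta|^{(N-8)/2}$. We use the $C^1$ case of
Lemma~\ref{lem:growth}, with $t_1$ as the origin of time. It gives
\[
|y|+|y'|+|y''|\le C|\zeta|^{-N/2},\qquad\text{and so}\qquad
|y'''|\le C|\zeta|^{-2}.
\]
Hence we can define
\[
g_m[Q](t)=\int_\Sigma y'(t,\zeta)\dd\zeta\in C^1[t_1,T].
\]
This function is real, by the symmetry $\zeta\mapsto\bar\zeta$.
By~\eqref{eq:roots}, \eqref{eq:data} and Cauchy's theorem, $g_m[Q](t_1)=\kappa$.

For large real $p$ consider
\[
\tilde v(t,p)=1+\int_\Sigma\frac{y(t,\zeta)}{p^2-\zeta^2}\dd\zeta .
\]
This function and its first two derivatives in $t$ are bounded as
$p\to+\infty$. By~\eqref{eq:data} and~\eqref{eq:cauchy}, it has the same Cauchy
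data at $t_1$ as $v_m/v_m(t_1)$. Differentiating under the integral we get
\[
\mathcal L\tilde v-p^2Q\tilde v'=\kappa-Q\,g_m[Q] .
\]
So we want $Q$ to solve
\begin{equation}\label{eq:fixed}
Q\,g_m[Q]=\kappa\qquad\text{on }[t_1,T].
\end{equation}

\paragraph{Step 3: solution of~\eqref{eq:fixed} for large $m$.}
We first prove that $g_\infty[1]\equiv\kappa$. Let $Q=1$ and $m=\infty$. On the
circle, $y$ differs from $\frac\zeta{2\pi i}e^{s_0(t-t_1)}$ by the solution with
data $\frac\zeta{2\pi i}(1,0,0)$, which is entire in $\zeta$. So the circle
contributes
\[
\frac1{2\pi i}\oint\zeta s_0e^{s_0(t-t_1)}\dd\zeta=\kappa .
\]
On $\Gamma$, since $c_+=0$ for $v_\infty$, we have
\[
y=\frac\zeta{\pi i}\,\frac{c_-}{v_\infty(t_1)}
\bigl(e^{s_-(t-t_1)}-e^{s_0(t-t_1)}\bigr).
\]
Thus $y'$ extends holomorphically to $\Omega$, where it is $O(|\zeta|^{2-N})$
because $\Re s_-<0$. So $\Gamma$ contributes zero, as we wanted. By dominated
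convergence,
\begin{equation}\label{eq:conv}
g_m[1]\to\kappa\quad\text{in }C^1[t_1,T]\quad\text{as }m\to\infty .
\end{equation}

Now let $y$ and $\tilde y$ correspond to $Q$ and $\tilde Q$. Their difference has
zero data at $t_1$, and it solves the equation of $y$ with the additional term
$\zeta^2(Q-\tilde Q)\tilde y'$. By Lemma~\ref{lem:growth}, its first and second
derivatives are at most $C|\zeta|^{-2}\int_{t_1}^t|Q-\tilde Q|$. Hence, uniformly
in $m$,
\begin{equation}\label{eq:lip}
\bigl|g_m[Q]-g_m[\tilde Q]\bigr|(t)+\bigl|g_m[Q]'-g_m[\tilde Q]'\bigr|(t)
\le C\int_{t_1}^t|Q-\tilde Q|\dd s .
\end{equation}
We take $\Theta=1/Q$ as the unknown, in the real space $C^1[t_1,T]$ with the norm
$\|\Theta\|_b=\sup e^{-bt}(|\Theta|+|\Theta'|)$. On the ball
$\|\Theta-1\|_b\le\frac\eps2e^{-bT}$ we have $|Q-1|\le\eps$ and $|Q'|\le2$.
By~\eqref{eq:lip}, the map $\Theta\mapsto g_m[1/\Theta]/\kappa$ has Lipschitz
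constant $C/b$ on this ball. We fix $b$ such that $C/b\le1/2$.
By~\eqref{eq:conv}, we can then fix a {\em finite} $m$ for which the ball is
mapped into itself. The fixed point gives a solution $Q$ of~\eqref{eq:fixed},
and $Q(t_1)=1$.

We extend $Q$ by $Q_0$ on $[0,t_1]$, and we put $P(t)=Q(T-t)$. Property 1 holds,
the exceptional instant being $T-t_1$. Property 2 follows from
Lemma~\ref{lem:modulus}, because $Q-Q_0$ is Lipschitz continuous.

\paragraph{Step 4: solutions which do not propagate.}
Let $v(t,p)$ solve~\eqref{eq:v} with this $Q$ and with the initial data of $v_m$.
It is even, entire and of exponential type in $p$, and it is not identically
zero. We have $v=v_m$ on $[0,t_1]$. By Step 2, $v=v_m(t_1,p)\,\tilde v$ on
$[t_1,T]$ for large real $p$. So~\eqref{eq:vm} holds for $v$ on the whole of
$[0,T]$ when $p\to+\infty$. On the imaginary axis we use Lemma~\ref{lem:growth}.
Then Lemma~\ref{lem:PL} gives
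\[
|v|+|v'|+|v''|\le C\exp\bigl(10\delta|\Re p|+C|p|^{2/3}\bigr),
\qquad0\le t\le T,\quad p\in\mathbb C .
\]

Let $\Psi(p)$ be the two-sided Laplace transform of a nonzero real even function
supported in $[-\delta,\delta]$, of Gevrey order less than $4/3$. Then
$|\Psi(p)|\le C\exp(\delta|\Re p|-|p|^{3/4})$. The functions
\[
\hat u=\Psi e^{-\mu t}(v'+\beta v),\qquad\hat k=\Psi e^{-\mu t}v'
\]
solve~\eqref{eq:adj}. Moreover $\hat u$, $\hat u'$, $\hat u''$ and $\hat k$ are
$O(\exp(11\delta|\Re p|-\frac12|p|^{3/4}))$, uniformly in $t$. By the
Paley--Wiener theorem,
\[
\hat u(t,i\lambda)=\int_{-11\delta}^{11\delta}\check u(t,x)\cos\lambda x\dd x
\]
with $\check u(t,\cdot)$ smooth. For real
$\psi=\sum\psi_n\phi_n\in C_c^\infty(\mathcal O')$ we define
\[
u(\cdot,t)=\sum_{n\ge1}\hat u(t,i\lambda_n)\psi_n\phi_n
=\int_{-11\delta}^{11\delta}\check u(t,x)\cos\bigl(x\sqrt{-A}\bigr)\psi\dd x .
\]
The series converges in $C^2([0,T];\dom A)$, and it solves~\eqref{eq:adjPDE}. The
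function $\cos(x\sqrt{-A})\psi$ solves the ordinary wave equation with speed
$\sqrt c$, where $x$ is the time. By finite speed of propagation and the choice
of $\delta$, the solution $u$ is supported in $\mathcal O\times[0,T]$.

Thus $u+M*u$ vanishes near $\xi=0$, and so
$\sum_n\hat k(t,i\lambda_n)\psi_n\phi_n'(0)=0$, with uniform convergence in $t$.
We multiply~\eqref{eq:duality} by $\psi_n$ and sum over $n$. This
gives~\eqref{eq:obstruction}.

It remains to count these solutions. At least one of the entire functions
$\hat u(0,\cdot)$, $\hat u'(0,\cdot)$ is not identically zero.
By~\eqref{eq:density}, its zeros have lower density at most $22\delta/\pi$. The
points $\pm i\lambda_n$ have density $2\ell/\pi>22\delta/\pi$. So this even
function is different from zero at $i\lambda_n$ for infinitely many $n$. The
eigenfunctions are linearly independent on $\mathcal O'$, so that any finite set
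of the coefficients $\psi_n$ can be prescribed. Hence our solutions form an
infinite dimensional space. \qed

\begin{Remark}
The traction depends on $T$, and we do not claim that one traction prevents
controllability at every time. In fact, if $T$ is large, Theorem~\ref{teo:pos}
shows that the string just constructed {\em is} approximately controllable at
time $T-\eps$. So this property can be lost as the final time increases. We have
not determined all the kernels for which Theorem~\ref{teo:neg} holds.
\end{Remark}

\section{Appendix: the proofs of Lemmas~\ref{lem:growth}, \ref{lem:modulus},
\ref{lem:slow} and~\ref{lem:bragg}}

\paragraph{Proof of Lemma~\ref{lem:growth}.}
Let $Q_h(t)$ be the mean of $Q$ on the interval of length $h$ with left end
$(1-h/T)t$. This interval lies in $[0,T]$ and contains $t$. Differentiation gives
$h^2\|Q_h'\|_{L^2}^2\le\omega(h)$. The Cauchy--Schwarz inequality gives
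$\|Q-Q_h\|_{L^2}^2\le2\omega(h)$. This proves (i).

In (ii) we may assume that $|p|$ is large. Let $h=1/|p|$ and
$E_h^2=|k'|^2+|p|^2Q_h|k|^2$, so that $E_h$ is comparable with $E$. We
use~\eqref{eq:maccamy} and the equality
$\bigl|p^2+|p|^2\bigr|=2|p|\,|\Re p|$. We get
\[
E_h'\le\Bigl(\|Q\|_\infty^{1/2}|\Re p|+C|Q_h'|+C|p|\,|Q-Q_h|\Bigr)E_h
+C\sup_{[0,t]}E_h+|g| .
\]
By (i),
\[
\int_0^T\bigl(|Q_h'|+|p|\,|Q-Q_h|\bigr)\dd t\le C|p|\,\omega(1/|p|)^{1/2}
\le C|p|^\vartheta,
\]
and Gronwall's inequality gives the result. If $Q\in C^1$, we use $Q$ in place of
$Q_h$. \qed

\paragraph{Proof of Lemma~\ref{lem:modulus}.}
Here we regard $a$ and $\varphi'$ as functions of $\tau\in(0,1)$. We have
$|q|\le a$ and $|q'|\le Ca\varphi'$. The function $a$ increases and $a\varphi'$
decreases. The substitution $x=1/\tau$ gives
\[
\int_0^\tau a^2\le\tau^2a(\tau)^2,\qquad
\int_\tau^1(a\varphi')^2\le\tau^2(a\varphi')(\tau)^2 .
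\]
Let $\varphi'(\tau_h)=1/h$. Then $1/\tau_h\sim\log(1/h)$,
$a(\tau_h)^2=B^2h\tau_h^{-3}$ and $a(\tau_h+h)\le Ca(\tau_h)$. We bound
$|q(t+h)-q(t)|$ by $2a(\tau)$ if $0<\tau\le\tau_h+h$, and by
$Ch\,(a\varphi')(\tau-h)$ if $\tau>\tau_h+h$. So the increment is at most
$Ca(\tau_h)$, and the integral of its square is at most
$C\tau_h^2a(\tau_h)^2\le Ch/\tau_h$. \qed

\paragraph{Proof of Lemma~\ref{lem:slow}.}
For large $\lambda$ we have on $I_\lambda$ that $q=a\cos\varphi$ and
$a\le C\lambda^{-1/2}\log^{3/2}\lambda$. We put
\[
\tau_\lambda=\frac1{(4N+8)\log\lambda},\qquad
\tilde q=\bigl(1-\chi(\tau/\tau_\lambda)\bigr)q .
\]
Then $|q-\tilde q|\le C\lambda^{-N-1}$. Let $\tilde\rho$ be defined like $\rho$,
with $1+\tilde q$ in place of $Q_0$.

Let $\mathcal S^b$ be the class of the families, indexed by $p$, of sums
$\sum_jf_je^{ij\varphi}$ on $I_\lambda$ with the following properties. The index
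$j$ runs over a finite set of integers, independent of $p$. The functions $f_j$
are smooth, and they vanish for $\tau\le\tau_\lambda$. For every $l\ge0$ and
$\eta>0$ we have $|f_j^{(l)}|\le C_{l,\eta}\lambda^{b+\eta}$.

Clearly $\mathcal S^b\mathcal S^{b'}\subset\mathcal S^{b+b'}$. For
$\tau\ge\tau_\lambda$, each differentiation of $a$, of $\varphi'$ or of the
cutoff costs at most a factor $C\log^2\lambda$. Hence
$\tilde q\in\mathcal S^{-1/2}$.

Let $\Xi_j=p^2+j^2\varphi'^2$. We have $|\Xi_0|\ge\lambda^2$. For $j\ne0$, the
inequality $\varphi'\ge3\lambda/2$ gives
$\Re\Xi_j\ge j^2\varphi'^2-\lambda^2\ge\frac59j^2\varphi'^2$. So $1/\Xi_j$ is
$O(\lambda^{-2})$ and $j\varphi'/\Xi_j$ is $O(\lambda^{-1})$. For
$\tau\ge\tau_\lambda$ their derivatives obey the same bounds, up to powers of
$\log\lambda$. Given $F=\sum f_je^{ij\varphi}\in\mathcal S^b$, we put
$\mathcal GF=\sum(f_j/\Xi_j)e^{ij\varphi}$. Direct differentiation shows that
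\begin{equation}\label{eq:param}
\mathcal GF\in\mathcal S^{b-2},\qquad(\mathcal GF)'\in\mathcal S^{b-1},\qquad
F+(D^2-p^2)\mathcal GF\in\mathcal S^{b-1}.
\end{equation}

We define $r_0=s_0$ and $r_{l+1}=r_l+\mathcal G\tilde\rho[r_l]$, and we prove by
induction that
\[
r_l-s_0\in\mathcal S^{-5/2},\qquad r_l'\in\mathcal S^{-3/2},\qquad
\tilde\rho[r_l]\in\mathcal S^{-(l+1)/2}.
\]
This is true for $l=0$, since $\tilde\rho[s_0]=-p^2s_0\tilde q$. Assume it for
$l$, and put $b=-(l+1)/2$ and $x=\mathcal G\tilde\rho[r_l]$. The first two
properties of $r_{l+1}$ follow from~\eqref{eq:param}. For the third we write
\[
\tilde\rho[r_l+x]=\bigl(\tilde\rho[r_l]+x''-p^2x\bigr)-p^2\tilde qx
+x\,\Pi_1+x'\,\Pi_2,
\]
where $\Pi_1$ and $\Pi_2$ are polynomials in $r_l$, $r_l'$ and $x$, with
coefficients independent of $p$. By~\eqref{eq:param}, each of the four terms
belongs to $\mathcal S^{b-1/2}$. This completes the induction.

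We take $r=r_{2N+3}$. Then $r=O(\lambda^{-2})$, $r'=O(\lambda^{-1})$ and
\[
\rho[r]=\tilde\rho[r]-p^2(q-\tilde q)r=O(\lambda^{-N-1}),
\]
as required. \qed

\paragraph{Proof of Lemma~\ref{lem:bragg}.}
Let $\tau_*$ and $a_*$ be the values of $\tau$ and $a$ at $t_*$. Then
$1/\tau_*\sim\log\lambda$ and $a_*^2=B^2/(2\lambda\tau_*^3)$. We put
\[
\gamma=\frac{\lambda a_*}4,\qquad L=\frac{a_*\tau_*^2}{16},
\qquad\text{so that}\qquad\gamma L=\frac{B^2}{128\,\tau_*} .
\]
Note that $\log\lambda=o(\gamma)$ and $\gamma=o(\lambda)$. We work on the
interval $|t-t_*|\le L$. There $a\sim a_*$ and
$\varphi''\sim2\lambda\tau_*^{-2}$, uniformly. Hence
\[
|\lambda-\varphi'/2|\le(1/4+o(1))\gamma,
\]
and in particular this interval lies in $I_\lambda$.

Let $x=(x_+,x_-)$, with $x_\pm=(z\pm z'/(i\lambda))e^{\mp i\varphi/2}$. Then
\[
x_\pm'=\pm i\Bigl(\lambda-\frac{\varphi'}2\Bigr)x_\pm
\pm\frac{i\lambda a}4\bigl(e^{i\varphi}+e^{-i\varphi}\bigr)
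\bigl(x_\pm+e^{\mp i\varphi}x_\mp\bigr)+O\bigl(|x|\log\lambda+\lambda^{-N}\bigr).
\]
We separate the mean value with respect to $\varphi$, and we get
\[
\Bigl|x'-\gamma Sx-\gamma\frac{\mathrm d\mathcal H}{\mathrm d\varphi}\,x\Bigr|
\le\Bigl(\frac14+o(1)\Bigr)\gamma|x|+C\lambda^{-N},\qquad
S=\begin{pmatrix}0&i\\-i&0\end{pmatrix},
\]
where $\mathcal H(\varphi)$ is a fixed matrix of trigonometric polynomials. We
substitute $x=W+\frac\gamma{2\lambda}\mathcal H(\varphi)W$. Since
$\gamma/\lambda\to0$ and $\varphi'/(2\lambda)\to1$, for large $\lambda$ we have
\[
|W'-\gamma SW|\le\frac\gamma3|W|+C\lambda^{-N}.
\]
The matrix $S$ is Hermitian, with eigenvalues $\pm1$. We integrate the component
of eigenvalue $1$ from $t_*+L$, and the other component from $t_*-L$. This gives
\[
|W(t)|\le2e^{-\gamma(L-|t-t_*|)}\sup|W|
+\int_{t_*-L}^{t_*+L}e^{-\gamma|t-s|}
\Bigl(\frac\gamma3|W(s)|+C\lambda^{-N}\Bigr)\dd s .
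\]
Let $W_*=\sup e^{-\gamma|t-t_*|/4}|W(t)|$. Since
$\frac\gamma3\int_{\mathbb R}e^{-3\gamma|s|/4}\dd s=\frac89$, we obtain
\[
W_*\le2e^{-\gamma L/4}\sup|W|+\tfrac89W_*+C\lambda^{-N}.
\]
For large $\lambda$ we have $\gamma L/4\ge(B^2/600)\log\lambda=(N+2)\log\lambda$.
Also $\sup|W|\le C\lambda^2$. Hence $|W(t_*)|\le W_*\le C\lambda^{-N}$. \qed

\end{document}
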